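# Vector Field Following for Rotor-Limited Quadrotors: Thrust Reserve and Preview, with Applications to Safety-Critical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe vector fields for quadrotors are designed for a point mass, but they are flown by a rigid body whose rotors must supply both thrust and moment. At full thrust, no moment is left. We quantify the cost of this conflict for the drag-free rigid-body model with bounded, instantly adjustable rotor forces. First, from a suitable initial attitude and angular velocity, a quadrotor can follow every known point-mass trajectory that obeys the *same* total thrust limit, for all time, within a distance $C\rho$. Here $\rho$ is a length fixed by the airframe, and $C$ depends only on the ratio of idle to maximum thrust. Next, if the point mass leaves a fraction $\delta$ of the thrust unused, a preview of order $\delta^{-1/4}$ suffices for this accuracy. For symmetric vehicles and small $\delta$, both orders are optimal, and below a constant multiple of this preview the least worst-case error is of order $\rho\delta^{-3/2}$. Finally, we use these results to transfer barrier certificates to the full model and to bound its maximal safe set from both sides.

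## I. Introduction

Safety constraints for aerial robots are usually enforced on a translational model, whose motion the vehicle is then asked to reproduce. Such a guarantee is only as good as the tracking behind it. Tracking is hardest during evasive maneuvers, when the rotors saturate.

Vector field following [2] and safety through reduced-order models [3], [4] give this architecture a rigorous form. Our starting point is the work of Mirtaba and Cohen [1]. They use reduced-attitude representations to drive a quadrotor's velocity exponentially to a vector field that satisfies a control barrier function (CBF) condition [5]. Their inputs are unbounded thrust and angular velocity. Their controllers are singular at zero thrust, and their guarantees hold on the interval of existence of the solution. This leaves open which translational behaviors can be transferred to a vehicle with bounded rotors.

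Several lines of work address parts of this question. Willebeek-LeMair and Woolsey [6] obtain global practical tracking of all smooth trajectories, including free fall, with no upper bound on thrust or moment. Planner–tracker methods [7], [8] allow input bounds and compute an error bound numerically for a given pair of models. Convex feasibility conditions for collective thrust and body rates are available [9], at the price of restricting the planner. Foehn et al. [10] stress that single-rotor limits couple thrust to moment, and they treat this coupling by nonconvex optimization. To our knowledge, no earlier result gives a uniform error bound when the planner may use all of the thrust, or determines the preview that a small reserve requires.

In this paper, we study the least worst-case position error $E(\delta,\tau)$ over all point-mass references with thrust reserve $\delta$, when the reference is known $\tau$ seconds ahead. The flight starts at the reference's position and velocity, with a rotational state chosen by the designer. With the vehicle's length and time scales $\rho$ and $t_*$ from Section II, we prove the following.

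1. No reserve is needed for a known reference: $E(0,\infty)\le C\rho$ (Theorem 1).
2. For symmetric vehicles and small $\delta>0$, up to constant factors,
$$
E(\delta,\tau)\asymp
\begin{cases}
\rho\,\delta^{-3/2}, & \tau\le c\,t_*\delta^{-1/4},\\
\rho, & \tau\ge C\,t_*\delta^{-1/4}.
\end{cases}
$$
The upper bounds do not require symmetry (Theorems 2 and 3).
3. The maximal safe set of the quadrotor, projected onto position and velocity, agrees with that of the point mass up to a clearance $C\rho$. Safe vector fields within the thrust limit can be flown with this clearance (Theorems 4 and 5).

The proofs adapt several known ideas. We recover inputs by differential flatness [11] and avoid free fall with a spiral in the manner of Nash [12]. The angle identity in Lemma 2 is the one behind Rolle-type theorems for curves [13]. Conditional expectations of multipliers are the classical dual of nonanticipativity [14], and we control them with a Burkholder-type auxiliary function [15].

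## II. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $[\cdot]_\times$ for the cross-product matrix, and $\mathbf b_3=(0,0,1)$. For sequences, $\Delta a_j=a_{j+1}-a_j$ and $\Delta^2a_j=a_{j+1}-2a_j+a_{j-1}$. The product rule is
$$
\Delta^2(ab)_j=a_j\Delta^2b_j+b_j\Delta^2a_j+\Delta a_j\Delta b_j+\Delta a_{j-1}\Delta b_{j-1}. \tag{1}
$$

### A. Full Quadrotor Model

With $R\in\mathrm{SO}(3)$, $R_3=R\mathbf b_3$ and a constant gravity vector $g$, the dynamics are
$$
\dot p=v,\qquad \dot v=\tfrac TmR_3+g,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=M-\omega\times J\omega .
$$
The inputs are four rotor forces $f_i\in[\kappa\bar f,\bar f]$, where $0\le\kappa<1$. They produce $T=\sum f_i$ and $M=\sum f_i\ell_i$, where the vectors $\ell_i$ span $\mathbb R^3$ and sum to zero. A *flight* is a solution on $[0,\infty)$ with measurable forces in this range. We set $\bar a=4\bar f/m$.

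The vehicle is *symmetric* if $J=\mathrm{diag}(J_1,J_1,J_3)$ and
$$
\ell_i=\big(l\sin\tfrac{i\pi}2,\,-l\cos\tfrac{i\pi}2,\,(-1)^ic_0\big),\qquad 0<c_0\le l .
$$

Positive constants $C,c$ depend only on $\kappa$ and may change from line to line. We put $\beta=(1-\kappa)/4$ and $\mu=\kappa+2\beta$.

### B. Reduced Attitude Representation

The normalized thrust vector $G=TR_3/(4\bar f)$ satisfies $|G|\le1$ and $\ddot p=\bar aG+g$. Any $C^2$ curve $R_3(t)$ on the unit sphere is realized, from any initial heading, by solving $\dot R=[R_3\times\dot R_3]_\times R$. This lift has
$$
\omega_3=0,\qquad |\omega|=|\dot R_3|,\qquad |\dot\omega|=|R_3\times\ddot R_3| .
$$

Since $f_i-T/4$ is a linear function of $M$, there is a smallest length $\rho$ such that
$$
\big|f_i/\bar f-|G|\big|\le t_*^2\big(|\dot\omega|+|\omega|^2\big),\qquad t_*:=\sqrt{\rho/\bar a}, \tag{2}
$$
whenever $\omega_3=\dot\omega_3=0$. This length does not depend on $\bar f$. A symmetric vehicle has $M=J_1\dot\omega$ on such motions, so $\rho=2J_1/(ml)$, however weak its yaw authority. The racing vehicle of [10] has $\rho\approx1.7$ cm and $t_*\approx20$ ms.

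### C. Problem Formulation

For $\delta\in[0,1)$, let $\mathcal Q_\delta$ be the set of *references* $q:[0,\infty)\to\mathbb R^3$ with Lipschitz velocity and
$$
\ddot q=\bar aF+g,\qquad |F|\le1-\delta .
$$
An integral curve of a vector field $v_{\rm d}(p,t)$ lies in $\mathcal Q_\delta$ if, along it,
$$
\big|\partial_tv_{\rm d}+(\partial_pv_{\rm d})v_{\rm d}-g\big|\le(1-\delta)\bar a. \tag{3}
$$
Conversely, every smooth reference is an integral curve of $v_{\rm d}(p,t)=\dot q(t)$.

**Definition 1.** A *policy with preview* $\tau\in[0,\infty]$ assigns to each $q\in\mathcal Q_\delta$ a flight with $p(0)=q(0)$ and $v(0)=\dot q(0)$. For every $t>0$, references that agree on $[0,t+\tau]$ must receive flights that agree on $[0,t]$. With $e=p-q$, define
$$
E(\delta,\tau)=\inf_{\text{policies}}\ \sup_{q\in\mathcal Q_\delta}\ \sup_{t\ge0}|e(t)| .
$$

This definition covers deterministic static, dynamic, hybrid and predictive controllers. Our objectives are to estimate $E$ and to use the estimates to enforce position constraints.

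## III. Vector Field Tracking

In this section, we reduce the rotor limits to one convex inequality. We then satisfy that inequality by duality, first for known references and next with finite preview. Lower bounds close the section.

### A. From Thrust Profiles to Flights

Consider profiles $G\in C^2(\mathbb R,\mathbb R^3)$ that satisfy, for some $\sigma\in[0,1]$,
$$
|G|+\tfrac1{24}|\ddot G|\le1-\sigma. \tag{4}
$$
The following lemma shows that such a profile can be flown up to a bounded displacement, even if it passes through zero.

**Lemma 1.** *There is $\Gamma=\Gamma(\kappa)$ with the following property, when time is measured in units of $\sqrt\Gamma\,t_*$ and length in units of $\Gamma\rho$. Given $G$ satisfying (4), and any initial position and velocity, there is a flight with thrust vector $\tilde G=G+\ddot z$, where $z(0)=\dot z(0)=0$ and $|z|\le1$. It has $\omega_3=0$, an arbitrary initial heading, and*
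$$
\kappa+\beta\le|\tilde G|\le1-\beta\sigma,\qquad t_*^2\big(|\ddot R_3|+|\dot R_3|^2\big)\le\tfrac\beta2\big(1-|\tilde G|\big). \tag{5}
$$
*Its rotor forces are continuous, with $\kappa+\beta/2\le f_i/\bar f\le1-\beta\sigma/2$. The flight on $[0,t]$ depends on $G$ only through its restriction to $[0,t+1]$.*

*Proof.* Let $\epsilon=24^{-1/2}$ and $W=G-\epsilon^2\ddot G$, so that $|W|\le1$. The bounded functions $Y_\pm=G\pm\epsilon\dot G$ solve $Y_\pm\mp\epsilon\dot Y_\pm=W$. Hence $Y_\pm(t)=\int_0^\infty e^{-s}W(t\pm\epsilon s)\,ds$, and $|Y_\pm|\le1$. The parallelogram law gives
$$
|\dot G|^2\le24(1-|G|^2)\le48(1-|G|),\qquad |\dot G|\le5. \tag{6}
$$

We next move $G$ away from the origin. Divide $[0,\infty)$ into cells $[i\eta,(i+1)\eta]$ with $\eta\le1$, and set $A_i=(\mu^2-|G(i\eta)|^2)_+^{1/2}$. By a fixed rule, choose unit vectors $o_i$ with $o_i\times G(i\eta)=0$ and $o_i\cdot o_{i+1}\ge0$. Let $\exp S_i$ be the shortest rotation taking $o_i$ to $o_{i+1}$.

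Let $\zeta$ be a fixed smooth monotone step from $0$ to $1$, rescaled to each cell and constant near its ends. Starting from a rotation with $Q(0)\mathbf b_3=o_0$, define on cell $i$
$$
A=A_i+\zeta(A_{i+1}-A_i),\qquad Q=\exp(\zeta S_i)Q(i\eta),\qquad u=Q\,(\cos\nu t,\sin\nu t,0)^\top .
$$
Set $z=-\nu^{-2}Au$. On the first cell, subtract $1-\zeta$ times the first-order Taylor polynomial of this function at $0$. Then $z$ is smooth and $z(0)=\dot z(0)=0$. For fixed $\eta$, both $z$ and $\ddot z-Au$ are $O(1/\nu)$, uniformly in $G$ and $t$.

If $A_i=A_{i+1}=0$, then $z=0$ and $|G|\ge\mu-5\eta$ on cell $i$. On any other cell, $A^2+|G|^2$ equals $\mu^2$ at one endpoint, and is therefore $\mu^2+O(\eta)$ throughout. The vector $Q\mathbf b_3$ is a nonnegative combination of $o_i$ and $o_{i+1}$ with coefficients summing to at most $\sqrt2$. Thus $|G\cdot u|\le|G\times Q\mathbf b_3|\le5\sqrt2\,\eta$, and $|G+Au|^2=\mu^2+O(\eta)$.

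Choose $\eta$ small and then $\nu$ large, depending only on $\kappa$. Then $|z|\le1$, and cells of the first kind have $|\tilde G|\ge\mu-\beta$. Cells of the second kind have $\big||\tilde G|-\mu\big|\le\beta$, with two derivatives of $\tilde G$ bounded by $C$. Using (4) and (6) on cells of the first kind, we obtain the first part of (5) and
$$
|\ddot{\tilde G}|+|\dot{\tilde G}|^2\le C(1-|\tilde G|).
$$
Since $|\tilde G|\ge\beta$, the direction $R_3=\tilde G/|\tilde G|$ satisfies $|\ddot R_3|+|\dot R_3|^2\le C(1-|\tilde G|)$. In our units $t_*^2=1/\Gamma$, so (5) holds for large $\Gamma$. Lifting $R_3$ as in Section II-B and applying (2) gives the force bounds. The construction looks at most one cell ahead. ∎

Sections III-B and III-C use the units of Lemma 1, in which $\bar a=1$.

### B. Tracking without Reserve

We search for $G$ among splines. Let $B_1$ and $B_3$ be the centered linear and cubic B-splines with integer knots. Let $\mathcal K_\varepsilon$ be the set of sequences $(G_j)_{j\in\mathbb Z}$ with
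$$
|G_j|\le1,\qquad |G_j|+\tfrac1{16}|\Delta^2G_j|\le1+\varepsilon .
$$
This set is convex, and compact in the product topology. We identify a sequence with the spline $G(t)=\sum G_jB_3(t-j)$, for which $\ddot G=\sum\Delta^2G_j\,B_1(t-j)$.

On $[0,1]$ we have $B_3=\frac23-t^2+\frac12t^3\ge\frac23(1-t)$. Thus $B_1\le\frac32B_3$, and
$$
G\in\mathcal K_\varepsilon\implies|G|+\tfrac1{24}|\ddot G|\le1+\varepsilon. \tag{7}
$$
If $n(t)=\sum n_jB_1(t-j)$ has compact support, direct integration gives
$$
\int n(t)B_3(t-j)\,dt=n_j+\tfrac1{120}\big(\Delta^2n_{j-1}+28\Delta^2n_j+\Delta^2n_{j+1}\big).
$$
Therefore, for $G\in\mathcal K_\varepsilon$,
$$
\Big|\int_{\mathbb R}n\cdot G-\sum n_j\cdot G_j\Big|\le\tfrac14\sum|\Delta^2n_j|. \tag{8}
$$

We also use a comparison principle. Given an interval $I\subset\mathbb Z$ and a bounded sequence $d\ge0$, the problem
$$
12s-\Delta^2s=d\ \text{ on }I,\qquad s=0\ \text{ off }I \tag{9}
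$$
has a unique bounded solution. It satisfies $0\le s\le\bar s$ for every bounded $\bar s\ge0$ with $12\bar s-\Delta^2\bar s\ge d$ on $I$. Both facts follow by iterating the monotone contraction $s_j\mapsto(d_j+s_{j-1}+s_{j+1})/14$.

The dual variable will be a sequence $n_j\in\mathbb R^3$, the costate of the velocity. Write $n_j=r_jU_j$ with $r_j=|n_j|$ and $|U_j|=1$, taking $U_j=\mathbf b_3$ if $n_j=0$. Set
$$
\lambda_j=|\Delta^2n_j|,\qquad\theta_j=\angle(U_j,U_{j+1}),\qquad a_j=|\Delta n_j|\,\theta_j,\qquad w_j=\lambda_j+a_j+a_{j-1}.
$$
The next lemma bounds the cost of turning along $U$ by the bending of $n$.

**Lemma 2.** *There is a function $\Psi(r,r',\theta)$ on $[0,\infty)^2\times[0,\pi]$ such that, with $P_j=\Psi(r_j,r_{j+1},\theta_j)$,*
$$
|\Delta^2r_j|\le w_j,\qquad r_j|\Delta^2U_j|\le2w_j,\qquad w_j\le9\lambda_j+P_j-P_{j-1}. \tag{10}
$$
*It vanishes at $r=r'=0$ and is convex in $(r,r')$. It is $8$-Lipschitz in each of $r$ and $r'$, and $4(r+r')$-Lipschitz in $\theta$.*

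*Proof.* We have
$$
\Delta^2r_j=U_j\cdot\Delta^2n_j+\tfrac12r_{j+1}|\Delta U_j|^2+\tfrac12r_{j-1}|\Delta U_{j-1}|^2 .
$$
Since $r_{j+1}\Delta U_j=\Delta n_j-(\Delta r_j)U_j$ and $|\Delta r_j|\le|\Delta n_j|$, we have $r_{j+1}|\Delta U_j|\le2|\Delta n_j|$. Likewise $r_{j-1}|\Delta U_{j-1}|\le2|\Delta n_{j-1}|$. As $|\Delta U_j|\le\theta_j$, the first inequality follows. The second follows from the first and from (1) applied to $n=rU$.

On the closed upper half-plane, define $\phi(\varrho\cos\alpha,\varrho\sin\alpha)=\varrho(\pi-\alpha)$. Its gradient has norm at most $\sqrt{1+\pi^2}<4$. Its Hessian has eigenvalues $0$ and $(\pi-\alpha)/\varrho$, so it is convex. For a unit vector $U$, the function
$$
\Phi(U,y)=\phi(U\cdot y,|U\times y|)=|y|\big(\pi-\angle(U,y)\big)
$$
is therefore $4$-Lipschitz in $y$.

Since $n_{j+1}=n_j+\Delta n_j$, we have $\angle(U_j,\Delta n_j)=\theta_j+\angle(U_{j+1},\Delta n_j)$ whenever $\Delta n_j\ne0$. This includes the cases $n_j=0$ and $n_{j+1}=0$. Hence
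$$
a_j=\Phi(U_{j+1},\Delta n_j)-\Phi(U_j,\Delta n_j).
$$
Setting $P_j=\Phi(U_j,\Delta n_j)+\Phi(U_{j+1},\Delta n_j)$ gives
$$
a_j+a_{j-1}=P_j-P_{j-1}+2\big[\Phi(U_j,\Delta n_{j-1})-\Phi(U_j,\Delta n_j)\big]\le P_j-P_{j-1}+8\lambda_j .
$$
Finally, $P_j$ has the stated form with
$$
\Psi(r,r',\theta)=\phi(r'\cos\theta-r,\ r'\sin\theta)+\phi(r'-r\cos\theta,\ r\sin\theta),
$$
and the properties of $\Psi$ follow from those of $\phi$. ∎

We can now show that a known reference may use all of the thrust.

**Theorem 1.** *For every $q\in\mathcal Q_0$ there is a flight with $p(0)=q(0)$, $v(0)=\dot q(0)$ and*
$$
|p(t)-q(t)|\le C\rho,\qquad|v(t)-\dot q(t)|\le C\sqrt{\rho\bar a}\qquad\text{for all }t\ge0. \tag{11}
$$
*Its rotor forces are continuous and its thrust is bounded away from zero.*

*Proof.* Let $n_j$ be finitely supported and put $\Lambda=\sum\lambda_j$. Summing (10) gives $\sum w_j\le9\Lambda$. Solve (9) on $\mathbb Z$ with $d=|\Delta^2U|\le4$, so that $0\le s\le\frac13$, and put $G_j=(1-s_j)U_j$. Then
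$$
|\Delta^2G_j|\le d_j+s_{j+1}+2s_j+s_{j-1}=16s_j,
$$
so $G\in\mathcal K_0$. Summation by parts and (10) yield
$$
12\sum r_js_j=\sum r_jd_j+\sum s_j\Delta^2r_j\le\tfrac73\sum w_j\le21\Lambda .
$$
By (8) and $\int|n|\le\sum r_j$, this $G$ satisfies
$$
\int_{\mathbb R}\big(|n|-n\cdot G\big)\le2\Lambda. \tag{12}
$$

Now let $e_G(t)=\int_0^t(t-s)(G-F)(s)\,ds$. Given vectors $y_1,\dots,y_K$ and a large integer $L$, define
$$
n(t)=\sum_jy_j(j-t)_+\quad(t\ge0),\qquad n(t)=n(0)(1+t/L)_+\quad(t<0). \tag{13}
$$
Then
$$
\sum_jy_j\cdot e_G(j)=\int_0^\infty n\cdot(G-F),\qquad\Lambda\le2\sum_j|y_j|+2|n(0)|/L. \tag{14}
$$
The integrand in (12) is nonnegative and dominates $n\cdot(F-G)$ on $[0,\infty)$. Letting $L\to\infty$ gives
$$
\max_{G\in\mathcal K_0}\sum_jy_j\cdot e_G(j)\ge-4\sum_j|y_j| .
$$
Thus no hyperplane strictly separates the compact convex set $\{(e_G(j))_{j=1}^K:G\in\mathcal K_0\}$ from the product of $K$ balls of radius $4$. These sets therefore meet. By compactness, a single $G\in\mathcal K_0$ has $|e_G(j)|\le4$ for all $j\ge1$.

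Since $|\ddot e_G|\le2$, we have $|e_G|\le5$ everywhere. By (7), Lemma 1 applies with $\sigma=0$ and gives a flight with $|e|=|e_G+z|\le6$. Finally, $|\ddot e|\le2$ gives $|\dot e(t)|\le|e(t+1)-e(t)|+1\le13$. Restoring units yields (11). ∎

On a finite horizon, finding $G$ is a second-order cone program. The bound does not accumulate with time. If a point mass visits any number of waypoints at given times, the quadrotor can pass within $C\rho$ of each at the same times.

### C. Tracking with Finite Preview

When the reference is revealed gradually, the costate becomes random, and the thrust must follow its successive predictions. Blending two predicted directions that differ by $D$ over $N$ steps costs about $|D|/N^2$ per step. The improved prediction gains about $|D|^2$, and the reserve gains $\delta$. This suggests $N\sim\delta^{-1/4}$, and the next lemma makes the balance rigorous.

**Lemma 3.** *There are absolute constants $N_0$ and $C$ with the following property. Let $\delta\in(0,1)$, let $N\ge N_0\delta^{-1/4}$ be an integer, and let $(\mathcal F_k)_{k\ge0}$ be a filtration on a finite probability space. Let $(F_j)_{j\in\mathbb Z}$ be random vectors such that:*

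- *$|F_j|\le1$ for all $j$, and $|F_j|\le1-\delta$ for $j\ge1$;*
- *$F_j$ is $\mathcal F_k$-measurable whenever $j\le(k+2)N$.*

*Then for every finitely supported random sequence $n$ there is a random $G\in\mathcal K_{\delta/2}$, with $G_j$ being $\mathcal F_k$-measurable whenever $j<(k+1)N$, such that*
$$
\mathbb E\sum_jn_j\cdot(F_j-G_j)\le C\Lambda,\qquad\Lambda:=\mathbb E\sum_j|\Delta^2n_j| .
$$

*Proof.* Let $n^k=\mathbb E[n\mid\mathcal F_k]$, and attach a superscript $k$ to the quantities of Lemma 2 formed from $n^k$. Note that $\mathbb E\lambda_j^k\le\mathbb E|\Delta^2n_j|$.

Let $\psi$ be the step from $0$ to $1$ with $\psi'(s)=140s^3(1-s)^3$ on $[0,1]$. Put $\psi_0=1$, and $\psi_k(j)=\psi(j/N-k)$ for $k\ge1$. The weights $\chi_k=\psi_k-\psi_{k+1}$ form a partition of unity. Define the integer intervals
$$
W_k=[kN,(k+1)N],\qquad I_k=W_k\cup W_{k+1}\quad(k\ge1),\qquad I_0=(-\infty,2N].
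$$
The weight $\chi_k$ is supported in $I_k$ and vanishes at its finite endpoints. With $t_j=1+\operatorname{dist}(j,N\mathbb Z)$, we have for $k\ge1$ and $j\in W_k$
$$
\begin{gathered}
|\Delta\psi_k(j)|+|\Delta\psi_k(j-1)|\le Ct_j^3N^{-4},\qquad|\Delta^2\psi_k(j)|\le Ct_j^2N^{-4},\\
t_j^4N^{-4}\le C\min\{\chi_{k-1}(j),\chi_k(j)\}+CN^{-4}.
\end{gathered}\tag{15}
$$
The differences in the first line vanish for $j\notin W_k$.

Set $b_j^k=r_j^k-n_j^k\cdot F_j\ge0$. For $k\ge1$, set
$$
D^k=U^k-U^{k-1},\qquad\gamma_j^k=|\Delta^2U_j^k|+|\Delta^2U_j^{k-1}|+|D_j^k|^2\le12 .
$$
Since $\frac12r^k|D^k|^2=r^k-n^k\cdot U^{k-1}$,
$$
\mathbb E[r_j^k\mid\mathcal F_{k-1}]-r_j^{k-1}=\tfrac12\mathbb E\big[r_j^k|D_j^k|^2\mid\mathcal F_{k-1}\big]\ge0. \tag{16}
$$
For $j\in W_k$, the expectation of (16) is at most $\mathbb Eb_j^k$, because $\mathbb E\,n_j^k\cdot F_j=\mathbb E\,n_j^{k-1}\cdot F_j\le\mathbb Er_j^{k-1}$. We also use that unit vectors satisfy
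$$
|\Delta U_j|^2+|\Delta U_{j-1}|^2=-2U_j\cdot\Delta^2U_j\le2|\Delta^2U_j|. \tag{17}
$$

The proof compares five finite sums:
$$
\begin{aligned}
\mathsf A&=\sum_{k\ge0}\sum_j\chi_k(j)\,\mathbb Ew_j^k,\qquad\qquad\mathsf B=\sum_{k\ge0}\sum_j\chi_k(j)\,\mathbb Eb_j^k,\\
\mathsf X&=N^{-4}\sum_{k\ge1}\sum_{j\in W_k}\mathbb E\,r_j^k\Big[t_j^2|D_j^k|+t_j^3\big(|\Delta D_j^k|+|\Delta D_{j-1}^k|+\gamma_j^k\big)\Big],\\
\mathsf Y&=N^{-4}\sum_{k\ge1}\sum_{j\in W_k}t_j^4\,\mathbb E\,r_j^k\gamma_j^k,\qquad\mathsf Z=N^{-4}\sum_{k\ge1}\sum_{|j-kN|\le2N}\mathbb Er_j^k .
\end{aligned}
$$

*Step 1: construction of $G$.* Let $V=\sum_k\chi_kU^k=U^0+\sum_{k\ge1}\psi_kD^k$. By (1), $\Delta^2V=\sum_k(\chi_k\Delta^2U^k+\xi^k)$, where $\xi^0=0$ and
$$
\xi_j^k=\Delta^2\psi_k(j)D_j^k+\Delta\psi_k(j)\Delta D_j^k+\Delta\psi_k(j-1)\Delta D_{j-1}^k .
$$
Let $s^k$ solve (9) on $I_k$ with $d^k=\chi_k|\Delta^2U^k|+|\xi^k|$. It is $\mathcal F_k$-measurable. By (15) and Young's inequality, $d^k\le C(\chi_k+N^{-4})$ and $|\Delta^2\chi_k|\le\chi_k+CN^{-4}$. Comparison with a multiple of $\chi_k+CN^{-4}$ gives
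$$
s^k\le C(\chi_k+N^{-4}). \tag{18}
$$

The equation $12s^k-\Delta^2s^k=d^k$ can fail only at the points adjacent to $I_k$. There $d^k=0$, and the left side lies in $[-CN^{-4},0]$ by (18). For large $N_0$, the bounded sequence $s=\sum_ks^k$ therefore satisfies
$$
\sum_kd^k-CN^{-4}\le12s-\Delta^2s\le\sum_kd^k\le4+C/N\le6 .
$$
Hence $s\le\frac12$. Put $G=(1-s)V$. Then $|G|\le1-s$ and
$$
|\Delta^2G|\le\sum_kd^k+\Delta^2s+4s\le16s+CN^{-4}.
$$
So $G\in\mathcal K_{\delta/2}$ for large $N_0$. For $j<(k+1)N$, only indices up to $k$ contribute to $G_j$, which gives the required measurability.

*Step 2: the loss.* Conditioning on $\mathcal F_k$ in the $k$-th term gives $\mathbb E\sum_jn_j\cdot(F_j-V_j)=-\mathsf B$. For $j\in I_k$ and every $k'$, we claim that
$$
\mathbb E\big[s_j^k\,n_j\cdot U_j^{k'}\big]\le\mathbb E\big[s_j^k(r_j^k+b_j^{k'})\big].
$$
For $k'\le k$, condition on $\mathcal F_k$. For $k'>k$, the left side equals $\mathbb E[s_j^kr_j^{k'}]=\mathbb E[s_j^k(b_j^{k'}+n_j^k\cdot F_j)]$, since $s_j^kF_j$ is $\mathcal F_k$-measurable. This proves the claim. Multiplying by $\chi_{k'}(j)$, summing, and using $s\le\frac12$ gives
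$$
\mathbb E\sum_jn_j\cdot(F_j-G_j)\le-\tfrac12\mathsf B+\sum_{k,j}\mathbb E\,s_j^kr_j^k .
$$

Since $12s^k-\Delta^2s^k\le d^k$ on all of $\mathbb Z$, summation by parts gives
$$
12\sum_js_j^kr_j^k\le\sum_jd_j^kr_j^k+\sum_js_j^k|\Delta^2r_j^k| .
$$
Take expectations and sum over $k$. The first sum contributes at most $2\mathsf A+C\mathsf X$, by (10) and (15). In the second, use (18). The term $\chi_k$ contributes $C\mathsf A$. The term $N^{-4}$ is needed only for $j\ge N$, since $\chi_0=1$ elsewhere. It contributes $C\mathsf Z$, using $|\Delta^2r_j|\le r_{j+1}+2r_j+r_{j-1}$ and, for $j\in W_{k+1}$, the inequality $\mathbb Er^k\le\mathbb Er^{k+1}$. Thus
$$
\mathbb E\sum_jn_j\cdot(F_j-G_j)\le-\tfrac12\mathsf B+C(\mathsf A+\mathsf X+\mathsf Z). \tag{19}
$$

*Step 3: the bound on $\mathsf A$.* By (10) and summation by parts,
$$
\mathsf A\le9\Lambda+\sum_{k\ge1}\sum_j\Delta\psi_k(j)\,\mathbb E\big(P_j^{k-1}-P_j^k\big).
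$$
In $P_j^{k-1}$, replace each radius $r_i^{k-1}$ by $\mathbb E[r_i^k\mid\mathcal F_{k-1}]$. Then apply Jensen's inequality with $\theta_j^{k-1}$ fixed, and finally replace $\theta_j^{k-1}$ by $\theta_j^k$. Lemma 2 and (16) give
$$
\mathbb E\big(P_j^{k-1}-P_j^k\big)\le4\sum_{i\in\{j,j+1\}}\mathbb E\,r_i^k\big(|D_i^k|^2+|\theta_j^k-\theta_j^{k-1}|\big).
$$
An arc of length at most $\pi$ and its chord satisfy $0\le\theta_j-|\Delta U_j|\le|\Delta U_j|^2$. By (17), it follows that $|\theta_j^k-\theta_j^{k-1}|\le|\Delta D_j^k|+2\gamma_i^k$ for both values of $i$. Since $\Delta\psi_k\ge0$, (15) now gives
$$
\mathsf A\le9\Lambda+C\mathsf X. \tag{20}
$$

*Step 4: the bound on $\mathsf X$.* We show that, for $\eta\in(0,\frac14]$ and with $C$ independent of $\eta$,
$$
\mathsf X\le C\eta\mathsf Y+C\eta^{-3}\mathsf Z+C\Lambda. \tag{21}
$$
Fix $k$ and an outcome, and drop the superscript. Indices with $t_j<1/\eta$ contribute $C\eta^{-3}\mathsf Z$. For the others, $t_j^3\gamma_j\le\eta t_j^4\gamma_j$. Moreover, for every $i$,
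$$
\eta^{-1}t_i^2|D_i|\le\eta t_i^4\gamma_i+\eta^{-3}. \tag{22}
$$
It remains to sum $x_j=t_j^3r_j(|\Delta D_j|+|\Delta D_{j-1}|)$ over the indices with $t_j\ge1/\eta$. Put $L_j=\lfloor\eta t_j\rfloor\ge\eta t_j/2$. All $i$ with $|i-j|\le L_j$ lie in $W_k$ and have $\frac34\le t_i/t_j\le\frac54$.

Suppose first that, for one of the two points $j'=j\pm L_j$, we have $r_i\ge r_j/2$ for all $i$ from $j$ to $j'$. Compare $\Delta D_j$ and $\Delta D_{j-1}$ with the difference quotient between $j$ and $j'$. Since $|\Delta^2D_i|\le\gamma_i$, each has norm at most $(|D_j|+|D_{j'}|)/L_j$ plus the sum of $\gamma_i$ from $j$ to $j'$. Hence
$$
x_j\le C\eta^{-1}\sum_{i\in\{j,j'\}}t_i^2r_i|D_i|+C\sum_{|i-j|\le L_j}t_i^3r_i\gamma_i .
$$
A given $i$ equals $j\pm L_j$ for at most four values of $j$. It satisfies $|i-j|\le L_j$ for at most $C\eta t_i$ values. By (22), these indices contribute $C\eta\mathsf Y+C\eta^{-3}\mathsf Z$.

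Otherwise, there are $i_-<j<i_+$ within $L_j$ of $j$ with $r_{i_\pm}<r_j/2$. Comparing $n$ with its linear interpolant between $i_-$ and $i_+$ gives
$$
r_j\le2L_j\sum_{|i-j|\le L_j}\lambda_i .
$$
The sum of $r_j$ over such indices is therefore at most $C(\eta N)^2\sum_{i\in W_k}\lambda_i$. By (17),
$$
x_j\le Ct_j^3r_j\sqrt{\gamma_j}\le C\eta t_j^4r_j\gamma_j+C\eta^{-1}N^2r_j .
$$
These indices contribute $C\eta\mathsf Y+C\Lambda$, which proves (21).

*Step 5: closing the estimates.* For $j\in W_k$, (10) and (16) give
$$
\mathbb E\,r_j^k\gamma_j^k\le\mathbb E\big(2w_j^k+2w_j^{k-1}+6b_j^k\big).
$$
Here we used that $|\Delta^2U_j^{k-1}|$ is $\mathcal F_{k-1}$-measurable and at most $4$. By (15),
$$
\mathsf Y\le C(\mathsf A+\mathsf B+\mathsf Z). \tag{23}
$$

For $k\ge1$, we have $\chi_k\ge\frac12$ and $b^k\ge\delta r^k$ on $[(k+\frac12)N,(k+\frac32)N]$. Take $i$ in the first third of this interval and $i'$ in the last third. Linear extrapolation gives, for $|j-kN|\le2N$,
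$$
r_j^k\le C(r_i^k+r_{i'}^k)+CN\sum_{|j'-kN|\le2N}\lambda_{j'}^k .
$$
Averaging over $i$ and $i'$, and summing over $j$ and $k$, yields
$$
\mathsf Z\le C(\delta N^4)^{-1}\mathsf B+C\Lambda\le CN_0^{-4}\mathsf B+C\Lambda. \tag{24}
$$

Substitute (23) and (20) into (21). For small $\eta$, the resulting term $C\eta\mathsf X$ can be absorbed on the left. With (24), this gives
$$
\mathsf A+\mathsf X+\mathsf Z\le C\eta^{-3}\Lambda+C\big(\eta+\eta^{-3}N_0^{-4}\big)\mathsf B .
$$
Choose $\eta$ small and then $N_0$ large. The coefficient of $\mathsf B$ in (19) becomes negative, which proves the lemma. ∎

The following theorem converts this estimate into policies.

**Theorem 2.** *Let $\delta\in(0,1)$.*

*(a) There is a policy on $\mathcal Q_\delta$ with preview $Ct_*\delta^{-1/4}$ whose flights satisfy (11) and keep every rotor force at least $c\delta\bar f$ from its limits.*

*(b) Without preview, $E(\delta,0)\le C\rho\,\delta^{-3/2}$.*

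*Proof.* (a) Put $\delta'=\delta/2$ and $F'=F/(1-\delta')$, so that $|F'|\le1-\delta'$. Let $N=\lceil N_0\delta'^{-1/4}\rceil$, and define $e_G$ with $F'$ in place of $F$. We seek a map $F'\mapsto G\in\mathcal K_{\delta'/2}$ and an absolute constant $C_1$ such that:

1. for each $k\ge0$, inputs that agree on $[0,(k+2)N+1]$ receive the same $G_j$ for $j<(k+1)N$;
2. $|e_G(j)|\le C_1$ for all $j\ge1$.

These are closed conditions on a product of compact sets. By Tychonoff's theorem, it suffices to meet them for finitely many inputs and for $j\le K$ in condition 2. Give these inputs the uniform probability, and let $\mathcal F_k$ be generated by their restrictions to $[0,(k+2)N+1]$.

The maps satisfying condition 1 form a nonempty compact convex set. If none satisfies condition 2, strict separation gives random vectors $y_j$ with
$$
\max_G\ \mathbb E\sum_jy_j\cdot e_G(j)<-C_1\,\mathbb E\sum_j|y_j|. \tag{25}
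$$
Define $n$ by (13). Extend $F'$ to $t<0$ as the unit vector along $\mathbb E[n(0)\mid\mathcal F_0]$, or as $\mathbf b_3$ if that vector is zero. The averages $F_j=\int F'(t)B_1(t-j)\,dt$ satisfy the hypotheses of Lemma 3 with $\delta'$, and $\int n\cdot F'=\sum n_j\cdot F_j$.

The sequence $G$ given by Lemma 3 satisfies condition 1. For $t<0$, $G(t)$ is $\mathcal F_0$-measurable with $|G(t)|\le1$, so $\mathbb E\,n\cdot(F'-G)\ge0$ there. By (8),
$$
\mathbb E\int_0^\infty n\cdot(F'-G)\le\mathbb E\int_{\mathbb R}n\cdot(F'-G)\le C\Lambda .
$$
By (14), this contradicts (25) when $C_1\ge2C$ and $L\to\infty$. Hence the map exists.

By (7), $(1-\delta')G$ satisfies (4) with $\sigma=\delta/4$. Its position error with respect to $F$ is $(1-\delta')e_G$. Lemma 1 gives the force margins, and (11) follows as in Theorem 1. The flight on $[0,t]$ uses only $G_j$ with $j<t+3$, and hence only $F$ on $[0,t+2N+4]$.

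(b) Let $\tau\le C\delta^{-1/4}$ be the preview in (a) for reserve $\delta/2$. Write $q=q_0+y$, where $q_0$ is the ballistic arc with the same initial position and velocity. Extend $y$ and $F=\ddot y$ by zero to $t<0$.

Let $L=2\tau/\delta$, and let $k(t)=L^{-2}te^{-t/L}$ for $t\ge0$ and $k(t)=0$ otherwise. Then $\int k=1$, $\int tk=2L$ and $\int|\dot k|\le1/L$. The causal prediction $\tilde y=y+\tau\,k*\dot y$ satisfies
$$
|\ddot{\tilde y}|=|F+\tau\,\dot k*F|\le1-\tfrac\delta2,\qquad|\tilde y(t-\tau)-y(t)|\le\tfrac12\tau^2+2L\tau\le5\tau^2/\delta .
$$
Thus $q_0(t)+\tilde y(t-\tau)$ lies in $\mathcal Q_{\delta/2}$, has the same initial data as $q$, and is known $\tau$ ahead. Applying (a) to it gives an error of at most $C+5\tau^2/\delta\le C\delta^{-3/2}$. ∎

### D. Limits of Performance

We now show that these orders cannot be improved. All references used below are smooth.

**Theorem 3.** *There is an absolute constant $c>0$ such that every symmetric vehicle satisfies the following.*

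*(a) $E(\delta,\infty)\ge c\rho$ for $0\le\delta\le c$.*

*(b) $E(\delta,\tau)\ge c\rho\,\delta^{-3/2}$ for $0<\delta\le c$ and $\tau\le c\,t_*\delta^{-1/4}$.*

*(c) $E(0,\tau)=\infty$ for every finite $\tau$.*

*Proof.* Measure length in units of $\rho/3$ and acceleration in units of $\bar a$. Let $\Omega=RJ\omega/J_1$, so that $\dot\Omega=RM/J_1$. We have $M=-\sum(\bar f-f_i)\ell_i$ with $|\ell_i|\le\sqrt2\,l$, and $J\omega/J_1-\omega$ is parallel to $\mathbf b_3$. Hence every flight, with any yaw rate, satisfies
$$
\dot R_3=\Omega\times R_3,\qquad|\dot\Omega|\le1-|G| .
$$
For a unit vector $u$, we have $u\cdot G\le|G|$ and $u\cdot G\le\frac12(1+u\cdot R_3)$. Therefore
$$
1-u\cdot G\ge\max\big\{|\dot\Omega|,\ \tfrac14|R_3-u|^2\big\}. \tag{26}
$$
Moreover, two unit vectors rotating with angular velocities $\Omega^\pm$ separate at a rate of at most $|\Omega^+-\Omega^-|$.

(a) Let $u=(\sin\varphi,0,\cos\varphi)$ with $\varphi=\sin2\pi t$. Its $L^2(0,1)$ distance $d_0$ from the set of uniformly rotating unit vectors is positive. Indeed, an approximating sequence with bounded rates would make $|\dot u|$ constant. One with unbounded rates would have a subsequence converging weakly to a constant.

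Take $F=(1-\delta)u$, and let $I$ be the integral of $1-u\cdot G$ over a period $[k,k+1]$. By (26), on that period $R_3$ stays within $I$ of a uniform rotation and is within $2\sqrt I$ of $u$ in $L^2$. So $d_0\le I+2\sqrt I$, and $I\ge c_1$ for an absolute $c_1>0$.

On the other hand, $1-u\cdot G=\delta-u\cdot\ddot e$. If $e$ is bounded, then so is $\dot e$. Integrating by parts twice and averaging over many periods gives
$$
c_1\le\delta+\sup|e|\int_0^1|\ddot u| .
$$
This proves (a).

(b) Let $\delta<1/64$, $S=\delta^{-1/4}$ and $\tau\le S/64$. Define $\theta\in(0,\pi/2)$ by $\sin\theta=8/S^2$, so that $\delta=\sin^2\theta/64$.

Starting from $u_{-1}=\mathbf b_3$, obtain $u_k$ by rotating $u_{k-1}$ through $\pm\theta$ about a fixed axis perpendicular to $\mathbf b_3$, with independent fair signs. On $[kS,(k+1)S]$, let $F/(1-\delta)$ equal $u_{k-1}$ until time $kS+S/64$. Let it then move smoothly along the chord to $u_k$ by time $kS+S/32$, and stay there. Then
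$$
\int_{kS}^{(k+1)S}(1-u_k\cdot F)\le\delta S+\tfrac S{32}(1-\cos\theta)\le\tfrac3{64}S\sin^2\theta. \tag{27}
$$

Fix $k\ge1$ and the earlier signs. The two choices $u_k^\pm$ produce flights with the same state at time $kS$. Let $I$ be the sum, over these two flights, of the integral of $1-u_k^\pm\cdot G^\pm$ on $[kS,(k+1)S]$. We claim that
$$
I\ge\frac{\sin\theta}S=\tfrac18S\sin^2\theta. \tag{28}
$$
Suppose not. By (26), $|\Omega^+-\Omega^-|\le I$, and so $|R_3^+-R_3^-|\le SI<\sin\theta$ throughout the interval. Since $|u_k^+-u_k^-|=2\sin\theta$, it follows that
$$
|R_3^+-u_k^+|+|R_3^--u_k^-|\ge\sin\theta .
$$
Then (26) gives $I\ge\frac18S\sin^2\theta$, a contradiction.

Let $z_k=\mathbb E[u_{k-1}\cdot\dot e(kS)]$. The $k$-th sign is independent of $u_{k-1}$ and $\dot e(kS)$, so $\mathbb E[u_k\cdot\dot e(kS)]=z_k\cos\theta$. By (27) and (28),
$$
z_{k+1}\le z_k\cos\theta+\big(\tfrac3{64}-\tfrac1{16}\big)S\sin^2\theta .
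$$
Thus $\limsup z_k\le-S(1+\cos\theta)/64$. Some $k$ and some choice of signs therefore give $u_{k-1}\cdot\dot e(kS)\le-S/64$.

Continue that reference with $F=(1-\delta)u_{k-1}$ forever, which does not change the flight up to time $kS$. From then on $u_{k-1}\cdot\ddot e\le\delta$, so $u_{k-1}\cdot e$ falls by at least $(S/64)^2/(2\delta)$. Hence $\sup|e|\ge2^{-14}\delta^{-3/2}$.

(c) Since $\mathcal Q_\delta\subset\mathcal Q_0$, we have $E(0,\tau)\ge E(\delta,\tau)$. Let $\delta\to0$ in (b). ∎

Part (c) shows that no controller with finite preview can deliver Theorem 1. The proof of (a) applies to every tail of a flight, so asymptotically exact tracking is also impossible in general.

## IV. Safety-Critical Control

In this section, we apply the tracking results to the constraint set $\mathcal C=\{p\mid h(p)\ge0\}$. We assume that $h$ is $1$-Lipschitz, as a signed distance is.

### A. Safety with a Safe Vector Field

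The following theorem transfers a CBF condition to the full model, for all time and within the rotor limits.

**Theorem 4.** *There is $C_0=C_0(\kappa)$ with the following property. Let $h$ and $v_{\rm d}$ be smooth, and let $\alpha>0$ and $\delta\in[0,1)$. Suppose that*
$$
\tfrac{\partial h}{\partial p}\,v_{\rm d}\ge-\alpha\,(h-C_0\rho),
$$
*and that (3) holds wherever $h\ge C_0\rho$. If $h(p_0)\ge C_0\rho$, then some flight $p^*$ starting at position $p_0$ with velocity $v_{\rm d}(p_0,0)$ remains in $\mathcal C$. It follows the integral curve through $p_0$ in the sense of (11).*

*If $\delta>0$, a dynamic extension controller also drives $p$ exponentially to $p^*$ from a neighborhood of the initial extended state. These solutions exist for all time, respect the rotor limits, and remain in $\mathcal C$.*

*Proof.* By the comparison lemma, the integral curve $q$ stays in $\{h\ge C_0\rho\}$. Its acceleration is therefore bounded, so it exists for all time and lies in $\mathcal Q_\delta$. Apply Theorem 1 if $\delta=0$, and Theorem 2(a) otherwise. Taking $C_0$ to exceed the constants in (11) by one gives $h(p^*)\ge\rho$.

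Now let $\delta>0$. Extend the state by $T$ and $\dot T$, one step further than in [1]. For $T>0$, we have
$$
mp^{(4)}=\ddot TR_3+2\dot T\dot R_3+T\ddot R_3 .
$$
We can therefore choose $\ddot T$ and $M$ to impose
$$
\big(t_*\tfrac d{dt}+1\big)^4(p-p^*)=0,\qquad t_*\dot\omega_3=-\omega_3 .
$$
Then $\omega_3$, $p-p^*$ and the first four derivatives of $p-p^*$ decay exponentially. They are uniformly small when the initial error is small.

The nominal thrust vector is bounded away from zero and has two bounded derivatives. Hence $|G|$, $\dot R_3$ and $\ddot R_3$ stay uniformly close to their nominal values, and the solution exists for all time. For every heading, (2) gives
$$
\big|f_i/\bar f-|G|\big|\le t_*^2\big(|\ddot R_3|+|\dot R_3|^2\big)+O(|\omega_3|),
$$
where the last constant depends on the vehicle. The nominal flight satisfies (5) with $\sigma=\delta/4$, which leaves a uniform margin. Small initial errors thus preserve both the rotor limits and $h(p)\ge0$. ∎

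### B. The Maximal Safe Set

We finally compare the best clearances that the two models can achieve. Define
$$
H(p,v,R,\omega)=\sup_{\text{flights}}\ \inf_{t\ge0}h(p(t)),\qquad H_0(p,v)=\sup_{q\in\mathcal Q_0}\ \inf_{t\ge0}h(q(t)),
$$
where all trajectories start at the given state. Let $H_{\rm r}$ be defined as $H_0$, but over references with $F=0$ during an initial reaction time $t_{\rm r}$. The set of states that can be kept safe lies between $\{H>0\}$ and $\{H\ge0\}$.

**Theorem 5.** *There is a reaction time $t_{\rm r}\le Ct_*$ such that, for every $1$-Lipschitz $h$ and every $(p,v)$,*
$$
H_0(p,v)-C\rho\le\sup_{R,\omega}H(p,v,R,\omega)\le H_0(p,v).
$$
*Moreover, for every attitude $R$, and every $\omega$ with $\omega_3=0$ and $t_*^2|\omega|^2\le\beta$,*
$$
H_{\rm r}(p,v)-C\rho\le H(p,v,R,\omega)\le H_0(p,v).
$$

*Proof.* The position of every flight lies in $\mathcal Q_0$, which gives both upper bounds. Theorem 1 gives the first lower bound.

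For the second, use units with $t_*=\bar a=1$. By (2), at $|G|=\mu$ every attitude motion with $\omega_3=0$, $|\omega|^2\le\beta$ and $|\dot\omega|\le\beta$ is admissible. Such motions join any two pairs $(R_3,\dot R_3)$ with $|\dot R_3|^2\le\beta$ in a fixed time $t_1(\kappa)$. One brakes, turns, waits and spins up, always along great circles.

Alternate thirteen such transfers with twelve rests of length $L$. For each coordinate vector $\mathbf b$, let four consecutive rests point along $\mathbf b,-\mathbf b,-\mathbf b,\mathbf b$. The rests are equally spaced, so together they contribute nothing to $\int G\,dt$ or to $\int tG\,dt$. The transfers contribute $O(1)$ and $O(L)$, respectively.

Both contributions can be cancelled by changing $|G|$ by constants of size $O(1/L)$ on the first and last rest of each group. No moment is needed during a rest, so this is admissible for large $L=L(\kappa)$. Put $t_{\rm r}=13t_1+12L$. At that time, the vehicle has exactly the ballistic position and velocity, and any prescribed pair $(R_3,\dot R_3)$ with $|\dot R_3|^2\le\beta$. Meanwhile it stays within $t_{\rm r}^2/2$ of the ballistic arc.

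Given a reference with $F=0$ on $[0,t_{\rm r}]$, apply Theorem 1 to $q(t_{\rm r}+\cdot)$. By (5), the initial pair $(R_3,\dot R_3)$ of that flight can be reached in this way, and its heading is free. Joining the two pieces gives a flight within $C\rho$ of $q$. ∎

**Remark 1.** Theorem 5 requires no convexity, smoothness or boundedness of the constraint set. Its constants do not depend on the initial speed.

## V. Conclusion

We showed that a rotor-limited quadrotor can reproduce any known motion of a point mass with the same total thrust, up to a fixed multiple of a length set by its airframe. For symmetric vehicles and a small reserve $\delta$, retaining this accuracy online takes a preview of order $\delta^{-1/4}$. Below that order, the worst-case error is larger by a factor of order $\delta^{-3/2}$.

The results identify orders of magnitude. Our constants are large and unoptimized, and we do not determine the behavior between the two preview thresholds. The policy of Theorem 2 comes from an existence argument, and an efficient implementation remains open. Drag, rotor lag and disturbances are not modeled.

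## References

[1] M. Mirtaba and M. H. Cohen, "Vector field following for quadrotors via reduced attitude representations with applications to safety-critical control," arXiv:2610.06629, 2026.

[2] D. Zhou and M. Schwager, "Vector field following for quadrotors using differential flatness," in *Proc. IEEE ICRA*, 2014.

[3] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[4] G. Bahati, R. K. Cosner, M. H. Cohen, R. M. Bena, and A. D. Ames, "Control barrier function synthesis for nonlinear systems with dual relative degree," arXiv:2504.00397, 2025.

[5] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962, 2026.

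[7] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE CDC*, 2017.

[8] K. S. Schweidel, H. Yin, S. W. Smith, and M. Arcak, "Safe-by-design planner-tracker synthesis," arXiv:2201.04590, 2022.

[9] R. Reiter, C. Qin, L. Bauersfeld, and D. Scaramuzza, "Temporal cascading of planning and control for quadrotor MPC," arXiv:2512.12427, 2025.

[10] P. Foehn, A. Romero, and D. Scaramuzza, "Time-optimal planning for quadrotor waypoint flight," *Science Robotics*, vol. 6, 2021.

[11] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," in *Proc. IEEE ICRA*, 2011.

[12] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[13] A. Khovanskii and S. Yakovenko, "Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$," *J. Dynam. Control Systems*, vol. 2, 1996.

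[14] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-martingales in stochastic optimization problems," *Math. Programming Stud.*, vol. 6, 1976.

[15] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, vol. 12, 1984.
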